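# Approximating maximum coverage with a fixed bound $k$ on the set size: a randomized gain of order $\sqrt{\ln k/k}$, optimal unless $NP\subseteq BPP$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of maximum coverage consists of weighted elements, a collection of sets and a budget $L$, and asks for $L$ sets whose union has maximum weight. The greedy algorithm achieves the ratio $1-\frac1{\mathrm e}$, which is optimal in general unless $P=NP$. For the companion set cover problem, a long line of work asks how much can be gained over the greedy bound when every set has at most $k$ elements. We answer this question for maximum coverage, up to a constant factor in the gain. For every fixed $k\ge2$ we give a randomized polynomial time algorithm with expected ratio $1-\frac1{\mathrm e}+c\sqrt{\frac{\ln k}{k}}$, where $c>0$ is an absolute constant. We also show that, for all large $k$, the same ratio with a larger absolute constant cannot be achieved unless $NP\subseteq BPP$, even with unit weights.

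## 1 Introduction

An instance of the MAXIMUM COVERAGE PROBLEM consists of a set $E$ of elements with weights $p_e>0$, a collection $\mathcal F$ of subsets whose union is $E$, and an integer $1\le L\le|\mathcal F|$. A solution consists of at most $L$ sets, and its value is the weight of their union. We denote the optimal value by $OPT$. Throughout, $k$ is an upper bound on the *size of the sets*, and not the budget. The UNWEIGHTED $k$-SET COVER PROBLEM asks instead for the fewest sets that cover all of $E$.

Greedy has ratio $1-\frac1{\mathrm e}$ for maximum coverage [18] and ratio $H_k=\sum_{i\le k}\frac1i$ for $k$-set cover [6]. Feige [9] proved that the first ratio is optimal for unbounded $k$ unless $P=NP$. Trevisan [21] proved a lower bound of $\ln k-O(\ln\ln k)$ for the second problem.

Much effort has gone into exploiting the bound on the set size. For unweighted $k$-set cover, the amount subtracted from $H_k$ was raised from $\frac16$ [12] to $\frac13$ [14] and then to $\frac12$ [8]. Levin [17] passed $\frac12$ by running local search inside a greedy phase, and conjectured that further phases can be improved as well. This led to the constants $0.5902$ [3] and $0.6402$ [11] for large $k$. Gupta, Lee and Li [13] treat the weighted problem, and ask for the true size of the possible gain.

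For maximum coverage, Caragiannis and Monaco [5] obtained the ratio $\frac56$ for $k=3$ and unit weights by local search. Other restrictions under which $1-\frac1{\mathrm e}$ can be beaten are a bound on the number of sets containing an element [1] and a budget that is a constant fraction of $|\mathcal F|$ [10]. We know of no earlier work that determines how the gain depends on $k$.

The closest results in spirit concern constraint satisfaction with at most $d$ occurrences per variable. Håstad [15] beat a random assignment by $\Omega(1/d)$. Barak et al. [4] obtained the optimal order $1/\sqrt d$ for parity constraints of odd arity and for triangle-free instances.

We show that for maximum coverage with fixed $k$ the best ratio achievable in randomized polynomial time is
$$1-\frac1{\mathrm e}+\Theta(\gamma),\qquad\gamma=\sqrt{\frac{\ln k}{k}},$$
as $k\to\infty$, provided that $NP\not\subseteq BPP$. The algorithm (Theorem 1) allows arbitrary element weights and assumes nothing about how the sets intersect. The degree of its running time depends on $k$. The lower bound (Theorem 2) is a fairly direct combination of Feige's reduction with Trevisan's sparsification.

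The two theorems also settle the order of the gain for unweighted $k$-set cover when a fixed fraction $\mathrm e^{-t}$ of the elements, $t>1$, may stay uncovered. For large fixed $k$, and under the same complexity assumption, the greedy factor $t$ can be lowered by $\Theta(\gamma)$ and no more (Corollary 1).

The order $\gamma$ has a simple explanation. After part of a fractional solution is rounded at random, the uncovered weight of a set fluctuates by a relative amount of about $1/\sqrt k$. Among $k^{\Omega(1)}$ candidates, the best should lie $\Omega(\sqrt{\ln k})$ standard deviations above the mean. Using one random part of a solution to steer the rest is an idea that also underlies [4].

Two obstacles arise in general instances. First, the fluctuations need not be visible in pairwise intersections. In a projective plane, for example, all these intersections are equal. We therefore use products of many random signs. Second, sets that look good for a common reason overlap, and the resulting loss can exceed the gain. We remove this loss by a repulsion between similar sets and a spectral correction.

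**Paper overview:** Section 2 reviews a concave relaxation and its independent rounding. Section 3 describes a rounding in which pairs of sets repel. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains the lower bound, and Section 7 lists what remains open.

## 2 The relaxation and independent rounding

A size bound remains valid when it is increased, so we assume that $k$ exceeds a large absolute constant. For a vector $u$ on the elements we write $u(S)=\sum_{e\in S}u_e$.

For $x\in\mathbb R_{\ge0}^{\mathcal F}$ with $\sum_Sx_S=L$, let
$$z_e=\sum_{S\ni e}x_S,\qquad \omega_e=p_e\mathrm e^{-z_e},\qquad \Phi(x)=p(E)-\omega(E),\qquad\lambda=\max_S\omega(S).$$
The concave function $\Phi$ is the relaxation used in [7]. *Independent rounding* draws $L$ sets independently from the distribution $x/L$. Its expected value is at least $\Phi(x)$, so $\Phi(x)\le OPT$.

Call $e$ a *core element* if $\frac12\le z_e\le2$. Let $O$ be the union of the sets of an optimal solution. Define $\beta$ by letting $\beta\cdot OPT$ be the weight of $\{e:z_e>2\}\cup\{e\in O:z_e<\frac12\}$.

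**Lemma 1.** *In polynomial time one can find $x$ with $\Phi(x)\ge(1-\frac1{\mathrm e}+\frac\beta{20}-\frac1k)OPT$. If $\beta\le\frac12$, then also $\omega(\mathrm{core})\ge\lambda L/30$ and $\lambda L\ge OPT/30$.*

*Proof.* Let $S$ attain $\lambda$. On the segment from $x$ to $L\mathbf 1_S$, the derivative of $\Phi$ at $x$ is $\lambda L-\sum_e\omega_ez_e$, and the second derivative is at least $-L^2p(E)$. While this derivative exceeds $p_{\max}/k$, a step along the segment increases $\Phi$ by an inverse polynomial fraction of $p(E)$. Since $p_{\max}\le OPT$, polynomially many steps give
$$\omega(O)\le\lambda L\le\sum_e\omega_ez_e+OPT/k .$$
Now
$$\Phi(x)+\omega(O)-\sum_e\omega_ez_e-\Big(1-\frac1{\mathrm e}\Big)OPT=\sum_{e\in O}p_e\Big(\frac1{\mathrm e}-z_e\mathrm e^{-z_e}\Big)+\sum_{e\notin O}p_e\big(1-(1+z_e)\mathrm e^{-z_e}\big).$$
Every bracket on the right is nonnegative, and it is at least $\frac1{20}$ for the elements counted by $\beta$. This proves the first claim.

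We have $\sum_e\omega_ez_e\le\Phi(x)\le OPT$, so $\lambda L\le2\,OPT$. If $\beta\le\frac12$, then
$$\frac{OPT}{2\mathrm e^2}\le\omega(\mathrm{core})\le2\sum_e\omega_ez_e=2\sum_Sx_S\,\omega(S)\le2\lambda L,$$
and the other two claims follow. $\square$

To *normalize* the instance, we delete the elements with $z_e>2$ and the sets with $x_S=0$, and divide all weights by $\lambda$. If $\beta\le\frac12$, the result satisfies
$$\omega(S)\le1\ \text{ for all }S,\qquad z_e\le2\ \text{ for all }e,\qquad\omega(\mathrm{core})\ge L/30. \tag{1}$$
The analysis refers to this instance until the proof of Theorem 1. The *saving* of a random collection of sets is $\omega(E)$ minus the expected $p$-weight that it leaves uncovered. We aim for a saving of $\Omega(\gamma L)$.

Functions on $\mathcal F$ carry the inner product $\langle g,h\rangle=\sum_Sx_Sg(S)h(S)$. A *kernel* $A(T,S)$ has rows $A_T=A(T,\cdot)$ and acts as an operator by $(Ag)(T)=\langle A_T,g\rangle$. Products of kernels are products of these operators. We write
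$$\langle A,A'\rangle=\sum_{T,S}x_Tx_SA(T,S)A'(T,S),\qquad \|A\|^2=\langle A,A\rangle ,$$
and $\|A\|_{op}$ for the operator norm. If $A$ is symmetric with nonnegative entries, then $\|A\|_{op}$ is at most the largest *row sum* $\sum_Sx_SA(T,S)$.

For $u\ge0$ let $W^u(T,S)=u(T\cap S)$, and put $W=W^\omega$. These kernels are positive semidefinite, and by (1) the row sums of $W$ are at most 2. With $\rho(e,f)=\sum_{S\ni e,f}x_S\le2$, we have
$$\langle A,W^u\rangle=\sum_eu_e\sum_{T,S\ni e}x_Tx_SA(T,S),\qquad\|W^u\|^2=\sum_{e,f}u_eu_f\rho(e,f)^2. \tag{2}$$
Sums over pairs are ordered and include the diagonal.

## 3 Rounding with repelling pairs

Let $y\in\mathbb R^{\mathcal F}_{\ge0}$, and let $s$ be a symmetric kernel with values in $[0,1]$. The procedure $\mathrm{Repel}(y,s)$ is the following.

1. Independently for each $S$, create a Poisson number of *copies* of $S$, with mean $2y_S$.
2. Independently for every two copies, say of $T$ and $T'$, join them by an edge with probability $s(T,T')$.
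3. From each connected component with exactly two copies select one at random. Select every copy outside these components with probability $\frac12$. These choices are independent.

The treatment of a pair is a pipage step [1]. The number of selected copies has mean $\sum_Sy_S$ and variance at most $\sum_Sy_S$.

**Lemma 2.** *Fix an element $e$, and put $d_T=\sum_Sy_Ss(T,S)$,*
$$F=\sum_{T\ni e}y_T,\qquad R=\sum_{T,T'\ni e}y_Ty_{T'}s(T,T'),\qquad R^*=\sum_{T,T'\ni e}y_Ty_{T'}s(T,T')\,\mathrm e^{-2d_T-2d_{T'}}.$$
*Then $e$ stays uncovered with probability at most $\mathrm e^{-F}(1-R^*/2+R^2/8)$.*

*Proof.* Let $n_e$ count the copies containing $e$, and let $Z$ count the two-copy components in which both copies contain $e$. The probability is $\mathbb E\big[2^{-n_e}\mathbf 1[Z=0]\big]$. This equals $\mathrm e^{-F}\Pr'(Z=0)$, where under $\Pr'$ the Poisson means of the sets containing $e$ are halved.

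Under $\Pr'$, a given joined pair of copies of $T,T'$ has no other neighbor with probability at least $\mathrm e^{-2d_T-2d_{T'}}$. Hence $\mathbb E'Z\ge R^*/2$. Distinct components are disjoint, so $\mathbb E'\binom Z2\le\frac12(R/2)^2$. It remains to use $\mathbf 1[Z=0]\le1-Z+\binom Z2$. $\square$

This already handles instances with large intersections.

**Lemma 3.** *The saving of $\mathrm{Repel}(x,W/100)$ is at least $\|W\|^2/300$.*

*Proof.* Here $F=z_e$, $d_T\le0.02$ and $R\le0.04$. The bound of Lemma 2 is therefore at most $\mathrm e^{-z_e}(1-R/3)$. Multiply by $p_e$, sum over $e$, and apply (2). $\square$

## 4 The algorithm

Let $\varepsilon>0$ be a small absolute constant, and set
$$\mu=k^{-0.1},\qquad\nu=k^{-0.25},\qquad B=k^{-0.04},\qquad\kappa=k^{0.05},\qquad\theta=\tfrac13\sqrt{\varepsilon\ln k}.$$
Two sets $T,S$, possibly equal, are *similar* if $W(T,S)\ge\mu$. A set $T$ is *good* if $\|W_T\|^2\le\mu^2\nu$. Thus the sets similar to a good set have total $x$-value at most $\nu$. Let $s(T,S)=1$ if $T$ and $S$ are good and similar, and let $s(T,S)=0$ otherwise.

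**Algorithm A:**

1. **Relaxation Phase** If $L<k^{10}$, solve the instance by enumeration and stop. Otherwise compute $x$ by Lemma 1, obtain a first solution by independent rounding, and normalize. If (1) fails, return the first solution. If $\|W\|^2>k^{-1/2+\varepsilon}L$, run $\mathrm{Repel}(x,W/100)$ and go to Phase 5.
2. **Signing Phase** Create a Poisson number of copies of each $S$, with mean $x_S/2$. Give the copies independent uniform signs, and select those with sign $-1$. Compute the kernel $H$ defined below.
3. **Free Phase** Select a Poisson number $N_S$ of copies of each $S$, with mean $x_S/2$.
4. **Biased Phase** Run $\mathrm{Repel}(y,s)$ with $y_T=x_T\varphi_T/4$, where
$$\varphi_T=\prod_S\big(1-H(T,S)\big)^{N_S}\,\mathrm e^{x_SH(T,S)/2}.$$
5. **Trimming Phase** If more than $L$ copies were selected, keep $L$ of them uniformly at random. Return the better of this solution and the first one.

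Given the outcome of Phase 2, we have $\mathbb E\varphi_T=1$. So Phases 2, 3 and 4 use $\frac14$, $\frac12$ and $\frac14$ of the budget in expectation.

We now define $H$. Let $\tau(e)$ be the set of copies created in Phase 2 that contain $e$. Put $u_e=\omega_e\mathrm e^{z_e/4}$ if $e$ is uncovered after Phase 2, and $u_e=0$ otherwise. Write $\mathbb E_\pm$ for expectation over the signs with the copies fixed. Then $\mathbb Eu_e=\omega_e$, and
$$\bar u_e:=\mathbb E_\pm u_e=\omega_e\mathrm e^{z_e/4}2^{-|\tau(e)|}.$$
Both $u$ and $\bar u$ are at most $2\omega$. For a set $I$ of copies, let $\chi_I$ be the product of their signs, and let $E_I=\{f:I\subseteq\tau(f)\}$. Then
$$\mathbb E_\pm[\chi_Iu_f]=\bar u_f\cdot\mathbf 1[f\in E_I]. \tag{3}$$

**Admissible pairs.** A good set is *clean* if it is similar to no copy created in Phase 2. A pair $(T,S)$ is *admissible* if $T$ is clean, $S$ is good, and the two are not similar. Let $\iota(e)$ be the sum of $x_Tx_S$ over the inadmissible pairs with $e\in T\cap S$.

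**Test elements.** Let $j_0=\lceil3/\varepsilon\rceil+1$ and $J=3^{\lceil2/\varepsilon\rceil}j_0$. A core element $e$ is *usable* if the following hold.

- (U1) $\omega_e\ge1/(120k)$.
- (U2) $|\tau(e)|=J$.
- (U3) $\iota(e)\le k^{-0.02}$.
- (U4) The elements $f$ with $\rho(e,f)<k^{-\varepsilon}$ and $|\tau(e)\cap\tau(f)|\ge j_0$ have total $\omega$-weight at most $k^{-2}$.

For usable $e$ and $1\le i\le J$, let $m_i(e)$ be the maximum of $\bar u(E_I)$ over the $i$-element subsets $I\subseteq\tau(e)$. These numbers lie between $2^{-J}/(120k)$ and 2. Hence, for large $k$, some $j\in\{j_0,3j_0,9j_0,\dots,J/3\}$ satisfies
$$m_j(e)\le k^\varepsilon m_{3j}(e). \tag{4}$$
Fix the $j$ in this list for which the usable elements satisfying (4) have the largest $\omega$-weight, and let $E^*$ be the set of these elements. For $e\in E^*$, let $I(e)$ be a subset attaining $m_{3j}(e)$, and put $\ell(e)=\bar u(E_{I(e)})$.

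**The signed kernel.** For $e\in T\cap E^*$ let
$$g_T(e)=\sum_{\substack{S\ni e\\(T,S)\text{ admissible}}}x_S\,\bar u\big(T\cap S\cap E_{I(e)}\big).$$
Note that $g_T(e)\le2\ell(e)$. Put $a_T(e)=\bar u_e/\sqrt{g_T(e)}$ if $g_T(e)\ge k^{-6\varepsilon}\ell(e)$, and $a_T(e)=0$ otherwise. The admissible pairs, $E^*$, $I(e)$ and $a_T(e)$ do not depend on the signs. Define
$$X(T,S)=\sum_{e\in T\cap S\cap E^*}a_T(e)\,\chi_{I(e)}$$
for admissible pairs, and $X(T,S)=0$ for all other pairs.

**The correction.** In this paragraph all operators act on the functions on good sets, and their kernels are extended by zero. Restrict $W$ to the good sets, and choose a threshold in $[\mu,2\mu]$, independently of Phase 2. Let $P$ be the orthogonal projection onto the eigenvectors of this restriction with eigenvalues above the threshold. Let $\Pi=\mathrm{Id}-P$.

Split the restriction of $W^u$ to the good sets as $W'+W''$, where $W'$ is supported on the dissimilar pairs and $W''$ on the similar pairs. Put
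$$Y=\Pi X,\qquad D=\Pi W'\Pi,\qquad G=\theta Y+\kappa D .$$
Obtain $\widetilde Y$ from $Y$ by zeroing all rows of norm above 2 and all entries of absolute value above $B/(2\theta)$. Finally,
$$H=\theta\widetilde Y+\kappa D .$$

**Lemma 4.** *For every sufficiently large fixed $k$, Algorithm A returns a feasible solution in expected polynomial time.*

*Proof.* Phase 5 ensures feasibility. Lemma 5 below gives $|H|\le B<1$, so $y\ge0$. Each phase creates $O(L)$ copies in expectation, and (5) below bounds the expected number of pairs in Phase 4 by $O(kL^2)$. The other steps are enumeration over subsets of constant size and linear algebra. $\square$

We describe the algorithm in exact arithmetic. Polynomially many bits suffice: the weights and parameters can be replaced by close rational values, and the spectral threshold can be chosen at inverse polynomial distance from every eigenvalue.

## 5 The analysis of Algorithm A

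Until Theorem 1 we assume that Phases 2–4 are executed. Thus (1) holds, $L\ge k^{10}$, and $\|W\|^2\le k^{-1/2+\varepsilon}L$.

We write $a\lesssim b$ for $a\le k^{O(\varepsilon)}b$, with an absolute constant in the exponent. A quantity whose absolute value is $\lesssim b$ is denoted by $\widetilde O(b)$. We fix $\varepsilon$ so small that each of the finitely many factors $k^{O(\varepsilon)}$ below is at most $k^{0.001}$, and then take $k$ large. The letter $c$ denotes positive constants that depend only on $\varepsilon$.

Lemma 6 bounds the saving by a term linear in $H$ and an overlap loss. Lemma 7 shows that $\theta X$ makes the linear term $\Omega(\gamma L)$. Lemmas 8–10 show that the loss, after the correction, has smaller order. We begin with deterministic bounds.

**Lemma 5.** *For every outcome of Phase 2 and all $T,S$:*

*(a) $\|P_T\|^2\le\nu$ and $|P(T,S)|\le\nu$;*

*(b) $\|D\|_{op}\le5\mu$ and $\langle D,W^u\rangle\ge\|D\|^2-B\|W\|^2$;*

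*(c) $|H(T,S)|\le B$ and $\|H_T\|^2\le\varepsilon\ln k$.*

*Proof.* (a) In the semidefinite order, $\mu^2P$ is at most the square of the restriction of $W$. So for good $T$ we have $\|P_T\|^2=P(T,T)\le\|W_T\|^2/\mu^2\le\nu$. Also $P(T,S)=\langle P_T,P_S\rangle$.

(b) The $T$-th row sum of $W''$ is at most $2\|W_T\|^2/\mu\le2\mu\nu\le\mu$ for good $T$. Since $W^u\preceq2W$, we have $\|\Pi(W'+W'')\Pi\|_{op}\le4\mu$. This gives $\|D\|_{op}\le5\mu$.

Next, $\|W'\|_{op}\le4$, $\|W'_T\|\le2\sqrt\nu$, and $D-W'=PW'P-PW'-W'P$. By (a), the entries of $D-W'$ are at most $8\nu$ in absolute value. We have $\langle D,W'\rangle=\|D\|^2$, and $W'$ and $W''$ have disjoint supports. Hence
$$\langle D,W^u\rangle=\|D\|^2+\langle D-W',W''\rangle\ge\|D\|^2-16\nu\|W\|^2/\mu ,$$
and $16\nu/\mu\le B$.

(c) The same estimates give $|D(T,S)|\le2\mu+8\nu$ and $\|D_T\|\le\|(\Pi W')_T\|\le6\sqrt\nu$. So $\kappa|D(T,S)|\le B/2$ and $\|H_T\|\le2\theta+6\kappa\sqrt\nu\le3\theta$. $\square$

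The next proof uses the Poincaré inequality for independent Poisson variables $N_S$ [16, Theorem 18.7]. For a square integrable function $F$ of these variables it states that
$$\operatorname{Var}F\le\sum_S\mathbb E[N_S]\cdot\mathbb E(\Delta_SF)^2,$$
where $\Delta_SF$ is the change in $F$ when $N_S$ increases by one.

**Lemma 6.** *Fix the outcome of Phase 2, and let $C=HH^{\top}$. The expected weight left uncovered after Phase 4 is at most*
$$u(E)-\tfrac18\langle H,W^u\rangle+\tfrac1{64}\langle C,W'\rangle+\widetilde O\Big(\big\langle B|C|+|C|^{3/2},\,W'\big\rangle\Big),$$
*where absolute values and powers are taken entrywise.*

*Proof.* Fix an element $e$ that is uncovered after Phase 2. Condition on the event that Phase 3 misses $e$. This event has probability $\mathrm e^{-z_e/2}$, and it leaves the variables $N_S$ with $e\notin S$ unchanged. Below, $T$ and $T'$ range over the sets containing $e$, and we omit the arguments $(T,T')$ of kernels.

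*Moments of $\varphi$.* Put
$$t_T=\tfrac12\sum_{S\ni e}x_SH(T,S),\qquad C^e(T,T')=\sum_{S\not\ni e}x_SH(T,S)H(T',S).$$
Then $|t_T|\le B$, $|C|\le\varepsilon\ln k$ and $|C-C^e|\le2B^2$. The Poisson generating function gives
$$\mathbb E\varphi_T=\mathrm e^{t_T},\qquad\mathbb E\varphi_T\varphi_{T'}=\mathrm e^{t_T+t_{T'}+C^e/2},\qquad\mathbb E\varphi_T^4\le\mathrm e^{4B+4\|H_T\|^2}\lesssim1. \tag{5}$$
The last bound holds for every set, and also without the conditioning.

Let $F,R,R^*,d_T$ be as in Lemma 2, and let $Z=F-\mathbb EF$. Define
$$r=\sum_{T,T'}x_Tx_{T'}s,\qquad q=\sum_{T,T'}x_Tx_{T'}|C|,\qquad q'=\sum_{T,T'}x_Tx_{T'}(1-s)|C| .$$
Then $r\le2\nu\le B^2$ and $q\lesssim r+q'$.

*Moments of $Z$.* We have $\Delta_SF=-\sum_Ty_TH(T,S)$. So $|\Delta_SF|\le BF$, and
$$Q:=\sum_{S\not\ni e}x_S(\Delta_SF)^2\le\sum_{T,T'}y_Ty_{T'}C .$$
By (5) and Hölder's inequality, $\mathbb EQ^2\lesssim q^2$ and $\mathbb E[F^2Q]\lesssim q$. The Poincaré inequality for $F$ gives $\mathbb EZ^2\lesssim q$. Applied to $Z^2$, it gives
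$$\mathbb EZ^4-(\mathbb EZ^2)^2\le4\,\mathbb E[Z^2Q]+B^2\,\mathbb E[F^2Q]\lesssim q\sqrt{\mathbb EZ^4}+B^2q .$$
Hence $\mathbb EZ^4\lesssim q^2+B^2q$, and by Cauchy–Schwarz $\mathbb E|Z|^3\lesssim q^{3/2}+Bq$.

*Averaging Lemma 2.* Since $Z\ge-\mathbb EF\ge-1$, Taylor's formula gives
$$\mathbb E\,\mathrm e^{-Z}\le1+\tfrac12\mathbb EZ^2+\mathbb E|Z|^3.$$
By (5), $\mathbb ER^2\lesssim r^2$ and $\mathbb E[y_Ty_{T'}d_T]\lesssim x_Tx_{T'}\nu$. Using $\mathrm e^{-Z-2d_T-2d_{T'}}\ge1-|Z|-2d_T-2d_{T'}$, we obtain
$$\mathbb E[\mathrm e^{-Z}R^*]\ge\mathbb ER-\widetilde O(r\sqrt q+r\nu).$$
Since $r\sqrt q\le r^{3/2}+q^{3/2}$, Phase 4 misses $e$ with probability at most
$$\mathrm e^{-\mathbb EF}\Big(1+\tfrac12(\mathbb EZ^2-\mathbb ER)+\widetilde O\big(Br+Bq'+q'^{\,3/2}\big)\Big). \tag{6}$$

*The second order term.* Both $C^e$ and $C-C^e$ are positive semidefinite. By the Schur product theorem, so is the difference $\mathrm e^{C/2}-\mathrm e^{C^e/2}$ of the entrywise exponentials. Moreover $\mathrm e^{C^e/2}\ge(1-B^2)\mathrm e^{C/2}$ entrywise. Therefore (5) gives
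$$\mathbb EZ^2-\mathbb ER\le\frac1{16}\sum_{T,T'}x_Tx_{T'}\mathrm e^{t_T+t_{T'}}\Big(\mathrm e^{C/2}-1-s(1-B^2)\mathrm e^{C/2}\Big).$$
If $s=1$, the last bracket is at most $-1+B^2k^\varepsilon$. If $s=0$, it is $C/2+\widetilde O(C^2)$. Thus
$$\mathbb EZ^2-\mathbb ER\le-\frac r{20}+\sum_{T,T'}x_Tx_{T'}(1-s)\Big(\frac C{32}+\widetilde O\big(B|C|+C^2\big)\Big).$$
The term $-r/20$ absorbs the error $\widetilde O(Br)$ in (6). Also $C^2\lesssim|C|^{3/2}$, and Jensen's inequality gives $q'^{\,3/2}\le2\sum x_Tx_{T'}(1-s)|C|^{3/2}$.

*The first order term.* Write $\mathbb EF=z_e/4+b$, where $b=\frac14\sum_Tx_T(\mathrm e^{t_T}-1)=O(B)$. Let $\sigma=\sum_Tx_Tt_T^2$. For small $B$ we have $b\ge\frac14\sum_Tx_Tt_T+0.1\sigma$. Cauchy–Schwarz and $z_e\le2$ give $b^2\le0.14\sigma$. Hence
$$\mathrm e^{-b}\le1-b+0.6b^2\le1-\tfrac14\sum_Tx_Tt_T .$$

Substitute these estimates in (6), using $\mathrm e^{-b}=1+O(B)$ for the cross terms. Phases 3 and 4 both miss $e$ with probability at most $\mathrm e^{-3z_e/4}$ times
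$$1-\frac18\sum_{T,S\ni e}x_Tx_SH(T,S)+\sum_{T,T'\ni e}x_Tx_{T'}(1-s)\Big(\frac C{64}+\widetilde O\big(B|C|+|C|^{3/2}\big)\Big).$$
Multiply by $p_e=u_e\mathrm e^{3z_e/4}$ and sum over $e$. Since $C$ vanishes unless both sets are good, (2) gives the claim. $\square$

Let $\Gamma=\mathbb E_\pm\langle X,W^u\rangle$. This quantity depends on the copies of Phase 2 only.

**Lemma 7.** *We have $\mathbb E\Gamma\ge cL/\sqrt k$ and $\mathbb E_\pm\langle Y,W^u\rangle\ge\Gamma/2$.*

*Proof.* We first show that $\mathbb E\,\omega(E^*)\ge cL$, by examining the four conditions.

- There are at most $2\sum_ez_e\le2kL$ core elements. So those satisfying (U1) have $\omega$-weight at least $L/30-L/60=L/60$.
- Each core element satisfies (U2) with probability at least $\mathrm e^{-1}4^{-J}/J!$.
- The sets that are not good have total $x$-value at most $\|W\|^2/(\mu^2\nu)\lesssim k^{-0.05}L$. A good set fails to be clean with probability at most $\nu$. Similar pairs contribute at most $\|W\|^2/\mu$ to $\sum x_Tx_SW(T,S)$. By (2), $\mathbb E\sum_e\omega_e\iota(e)\lesssim k^{-0.05}L$. Hence the expected weight violating (U3) is $\lesssim k^{-0.03}L$.
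- We have $\sum_f\omega_f\rho(e,f)\le2$ and $\Pr(|\tau(e)\cap\tau(f)|\ge j_0)\le\rho(e,f)^{j_0}$. So the weight in (U4) has expectation at most $2k^{-\varepsilon(j_0-1)}\le2k^{-3}$, and (U4) fails with probability at most $2/k$.

Thus the usable elements have expected weight at least $cL$. Passing to $E^*$ loses a factor of at most $\lceil2/\varepsilon\rceil$.

By (3),
$$\Gamma=\sum_{e\in E^*}\sum_{T\ni e}x_Ta_T(e)g_T(e).$$
Since $\bar u_e\ge2^{-J}\omega_e$, it suffices for the first claim to show that the inner sum is at least $c\,\bar u_e/\sqrt k$. Fix $e\in E^*$, and write $\ell=\ell(e)\ge\bar u_e\ge c/k$.

- Assume that $\ell\le k^{-1+5\varepsilon}$. Consider the sets $T\ni e$ whose admissible partners $S\ni e$ have total $x$-value at least $\frac14$. These sets $T$ have total $x$-value at least $\frac12-4\iota(e)\ge\frac14$. Each has $g_T(e)\ge\bar u_e/4\ge c/k\ge k^{-6\varepsilon}\ell$. So $a_T(e)g_T(e)\ge c\,\bar u_e/\sqrt k$ for each of them.
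- Assume that $\ell>k^{-1+5\varepsilon}$. By (U3) and (U4),
$$\sum_{T\ni e}x_Tg_T(e)\ge\sum_{f\in E_{I(e)}}\bar u_f\big(\rho(e,f)^2-\iota(e)\big)_+\ge(\ell-2k^{-2})(k^{-2\varepsilon}-k^{-0.02})\ge\tfrac12k^{-2\varepsilon}\ell .$$
The sets with $g_T(e)<k^{-6\varepsilon}\ell$ contribute at most $2k^{-6\varepsilon}\ell$ to this sum. Since $g_T(e)\le2\ell$, the inner sum is at least $\bar u_e\cdot\frac14k^{-2\varepsilon}\ell/\sqrt{2\ell}\ge\bar u_e/(6\sqrt k)$.

For the second claim, (3) shows that $\mathbb E_\pm\langle X_T,W^u_{T'}\rangle\ge0$ for all $T,T'$. The projection $P$ is not random, so Lemma 5(a) gives
$$\mathbb E_\pm\langle PX,W^u\rangle\le\nu\sum_{T,T'}x_Tx_{T'}\,\mathbb E_\pm\langle X_T,W^u_{T'}\rangle\le\nu\sum_{e\in E^*}\sum_{T\ni e}x_Ta_T(e)\cdot4\ell(e)\le4\nu k^{6\varepsilon}\Gamma\le\frac\Gamma2 .$$
Since $Y=X-PX$, the claim follows. $\square$

**Lemma 8.** *For every choice of the copies in Phase 2:*

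*(a) $\mathbb E_\pm X(T,S)^2\lesssim\min\{\mu,W(T,S)\}$;*

*(b) $\mathbb E_\pm\|X^\top h\|^2\lesssim\|h\|^2$ for every fixed function $h$ on $\mathcal F$;*

*(c) $\mathbb E_\pm\|XX^\top\|^2\lesssim\|W\|^2$;*

*(d) $\mathbb E_\pm\|X_T\|^2\le2$ and $\operatorname{Var}_\pm\|X_T\|^2\lesssim\sqrt\mu$.*

*Proof.* All sums over elements range over $E^*$. Call $e$ and $f$ *linked* if $|I(e)\cap I(f)|\ge j$. An element linked to $e$ lies in $E_I$ for some $j$-element subset $I\subseteq I(e)$. By (4), these elements have $\bar u$-weight at most $\binom{3j}jm_j(e)\lesssim\ell(e)$.

Put $\bar a(e)=k^{3\varepsilon}\bar u_e/\sqrt{\ell(e)}$, which is at least $a_T(e)$ for every $T$. Let $K(e,f)=\bar a(e)\bar a(f)$ for linked pairs, and $K(e,f)=0$ otherwise. Cauchy–Schwarz over the linked pairs gives, for all real functions $v,v'$,
$$\Big|\sum_{e,f}K(e,f)v(e)v'(f)\Big|\lesssim\Big(\sum_e\bar u_ev(e)^2\Big)^{1/2}\Big(\sum_f\bar u_fv'(f)^2\Big)^{1/2}. \tag{7}$$
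Operator norms multiply under tensor products. So every real function $V$ of two elements satisfies
$$\sum_{e,f,e',f'}K(e,e')K(f,f')V(e,f)V(e',f')\lesssim\sum_{e,f}\bar u_e\bar u_fV(e,f)^2. \tag{8}$$

A product of characters $\chi_{I(e)}$ has expectation 1 if every copy occurs in it an even number of times, and 0 otherwise. For two factors, expectation 1 forces $I(e)=I(f)$, so $e$ and $f$ are linked.

For four factors, expectation 1 forces the four elements to split into two linked pairs. Indeed, $I(e)$ is covered by the other three sets, so one of them, say $I(f)$, shares at least $j$ copies with it. The remaining two sets have the same symmetric difference as $I(e)$ and $I(f)$, so they also share at least $j$ copies.

(a) For an admissible pair, the expectation is at most $\sum_{e,f\in T\cap S}K(e,f)$. By (7) this is $\lesssim W(T,S)<\mu$.

(b) Let $v(e)=\sum_{T\ni e}x_T|h(T)|$. The expectation is at most $\sum_{e,f}K(e,f)\rho(e,f)v(e)v(f)$. Apply (7), using $\rho\le2$ and $\sum_e\bar u_ev(e)^2\le2\sum_Tx_Th(T)^2\bar u(T)\le4\|h\|^2$.

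(c) Expand
$$\|XX^\top\|^2=\sum_{T,T',S,S'}x_Tx_{T'}x_Sx_{S'}\,X(T,S)X(T',S)X(T',S')X(T,S'),$$
and sum over the four sets first. A quadruple $e_1,\dots,e_4$ with nonzero expectation contributes at most
$$\bar a(e_1)\bar a(e_2)\bar a(e_3)\bar a(e_4)\;\rho(e_1,e_2)\rho(e_2,e_3)\rho(e_3,e_4)\rho(e_4,e_1).$$
For each of the three splittings into linked pairs, two disjoint edges of this 4-cycle run between the pairs. Keep their factors $\rho$, and bound the other two factors by 2. By (8) and (2), the sum is $\lesssim\|W^{\bar u}\|^2\le4\|W\|^2$.

(d) Let $\rho_T(e,f)$ be the total $x$-value of the sets $S$ such that $(T,S)$ is admissible and $e,f\in T\cap S$. Then
$$\|X_T\|^2=\sum_{e,f\in T}a_T(e)a_T(f)\rho_T(e,f)\,\chi_{I(e)}\chi_{I(f)} .$$
For the nonzero terms, $a_T(e)a_T(f)\le\frac12\bar u_e\bar u_f\big(g_T(e)^{-1}+g_T(f)^{-1}\big)$. Also $\sum_{f:I(f)=I(e)}\bar u_f\rho_T(e,f)\le g_T(e)$. So the mean is at most $\bar u(T)\le2$.

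The variance is at most the sum of $\bar a(e)\bar a(f)\bar a(e')\bar a(f')\rho_T(e,f)\rho_T(e',f')$ over the quadruples in $T$ with
$$I(e)\,\triangle\,I(f)=I(e')\,\triangle\,I(f')\ne\emptyset .$$

- Assume that the linked pairs are $\{e,e'\},\{f,f'\}$ or $\{e,f'\},\{f,e'\}$. By (8), these quadruples contribute
$$\lesssim\sum_{e,f}\bar u_e\bar u_f\rho_T(e,f)^2\le2\sum_{S:\,(T,S)\text{ admissible}}x_S\,\bar u(T\cap S)^2\lesssim\mu .$$
- Assume that the linked pairs are $\{e,f\},\{e',f'\}$. Then $e'$ or $f'$ lies in one of the at most $2J$ copies in $I(e)\cup I(f)$. We may assume that $T$ is clean, since otherwise $X_T=0$. So these copies meet $T$ in $\bar u$-weight at most $4J\mu$. By (7), for fixed $e,f$ the sum of $K(e',f')$ is $\lesssim\sqrt\mu$. Also $\sum_{e,f\in T}K(e,f)\lesssim1$. These quadruples therefore contribute $\lesssim\sqrt\mu$. $\square$

We next use Bonami's inequality [19, Theorem 9.21]. A polynomial $Z$ of degree $d$ in independent uniform signs satisfies $(\mathbb E|Z|^r)^{1/r}\le(r-1)^{d/2}(\mathbb EZ^2)^{1/2}$ for every $r\ge2$.

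**Lemma 9.** *For every $T$ we have $\mathbb E_\pm\|G_T-H_T\|^2\le k^{-20}$.*

*Proof.* The entries of $X$, $PX$ and $Y$ are polynomials of degree at most $J$ in the signs. Let $r$ be a sufficiently large constant.

By Lemmas 5(a) and 8(a),
$$\mathbb E_\pm(PX)(T,S)^2\le\nu\sum_{T'}x_{T'}\,\mathbb E_\pm X(T',S)^2\lesssim\nu .$$
So $Y(T,S)$ has $L^2$ norm at most $k^{-0.049}$, whereas $B/(2\theta)\ge k^{-0.041}$. Bonami's inequality gives
$$\mathbb E_\pm\Big[Y(T,S)^2\,\mathbf 1\big[|Y(T,S)|>B/(2\theta)\big]\Big]\le k^{-100}\,\mathbb E_\pm Y(T,S)^2 . \tag{9}$$

By Lemma 8(b), $\mathbb E_\pm\|(PX)_T\|^2=\mathbb E_\pm\|X^\top P_T\|^2\lesssim\nu$. In particular $\mathbb E_\pm\|Y_T\|^2\le3$. By the inequalities of Bonami and Minkowski, the $L^r$ norms of $\|(PX)_T\|$ and $\|Y_T\|$ are within a constant factor of their $L^2$ norms. Hence $\mathbb E_\pm\|Y_T\|^4=O(1)$, and $\|(PX)_T\|\le\frac14$ except with probability $k^{-100}$.

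The polynomial $\|X_T\|^2-\mathbb E_\pm\|X_T\|^2$ has degree at most $2J$. So Lemma 8(d) and Bonami's inequality give $\|X_T\|^2\le3$ except with probability $k^{-100}$. Consequently $\|Y_T\|>2$ has probability at most $2k^{-100}$, and
$$\mathbb E_\pm\big[\|Y_T\|^2\,\mathbf 1[\|Y_T\|>2]\big]=O(k^{-50}).$$
Add the $x$-weighted sum of (9) over $S$, and multiply by $\theta^2$. $\square$

**Lemma 10.** *The sets selected in Phases 2–4 have a saving of at least $c\gamma L$. The number $N$ of selected copies satisfies $\mathbb E|N-L|\le L/k$.*

*Proof.* Let $C_0=GG^\top$. We have $C_0\preceq2\theta^2\,\Pi XX^\top\Pi+2\kappa^2D^2$, and $\kappa^2\mu=1$. So Lemma 5(b) gives
$$\|C_0\|\le2\theta^2\|XX^\top\|+10\|D\| .$$
Since $\|D\|\le\|W'\|\le2\|W\|$, Lemma 8(c) yields
$$\mathbb E\|C_0\|^2\lesssim\|W\|^2. \tag{10}$$

By Lemmas 5(c) and 9, $\mathbb E|C(T,T')-C_0(T,T')|\le k^{-9}$ for all $T,T'$. Since $|C|\le\varepsilon\ln k$, we also have $|C|^{3/2}\le3|C_0|^{3/2}+\widetilde O(|C-C_0|)$ entrywise. The row sums and row norms of $W^u$ are at most 4. Hence replacing $H,C$ by $G,C_0$ in Lemma 6 costs at most $k^{-8}L$ in expectation. We bound the resulting terms in turn.

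By Lemmas 5(b) and 7,
$$\mathbb E\langle G,W^u\rangle\ge c\,\theta L/\sqrt k+\kappa\,\mathbb E\|D\|^2-B\|W\|^2 .$$
Since $G=\Pi G$,
$$\langle C_0,W'\rangle=\langle C_0,D\rangle\le\kappa\|D\|^2+\|C_0\|^2/\kappa .$$
The entries of $W'$ are at most $2\mu\le B^2$. So $W'|C_0|^{3/2}\le B\,(W')^{1/2}|C_0|^{3/2}\le B\big((W')^2+C_0^2\big)$ entrywise, and
$$\big\langle B|C_0|+|C_0|^{3/2},W'\big\rangle\le2B\big(\|W'\|^2+\|C_0\|^2\big).$$

In Lemma 6, the quantity $\kappa\|D\|^2$ is thus gained with coefficient $\frac18$ and lost with coefficient $\frac1{64}$. Using $\mathbb Eu(E)=\omega(E)$, $1/\kappa\le B$ and (10), we find that the saving is at least
$$\frac{c\,\theta L}{\sqrt k}-\widetilde O\big(B\|W\|^2\big)-k^{-8}L\ \ge\ \frac{c\,\theta L}{\sqrt k}-k^{-0.53}L .$$
This proves the first claim.

For the second claim, condition on Phase 2. Then $\sum_Ty_T$ has mean $L/4$ and variance
$$\frac1{16}\sum_{T,T'}x_Tx_{T'}\big(\mathrm e^{C(T,T')/2}-1\big)\lesssim\sum_{T,T'}x_Tx_{T'}|C(T,T')| .$$
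The expectation of the last sum is at most $L\,\mathbb E\|C_0\|+k^{-9}L^2$. By (10) and $L\ge k^{10}$, this is $\lesssim k^{-5}L^2$. The numbers of copies selected in Phases 2 and 3 have variance $O(L)$. Given $y$, the number selected in Phase 4 has variance at most $\sum_Ty_T$. Thus $\mathbb E|N-L|\lesssim k^{-2.5}L$. $\square$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every fixed $k\ge2$, maximum coverage with weighted elements and sets of size at most $k$ has a randomized polynomial time algorithm whose expected value is at least*
$$\Big(1-\frac1{\mathrm e}+c\sqrt{\frac{\ln k}k}\Big)OPT .$$

*Proof.* After decreasing $c$, it suffices to treat large $k$. Run Algorithm A, and assume that $L\ge k^{10}$. By Lemma 1, the first solution has expected ratio at least $1-\frac1{\mathrm e}+\frac\beta{20}-\frac1k$. This suffices if $\beta>\frac12$.

Otherwise (1) holds. By Lemma 3 or Lemma 10, the collection entering Phase 5 has a saving of at least $c\gamma L$ in the normalized instance. In the original weights this is $c\gamma\lambda L\ge c_1\gamma\,OPT$ for an absolute constant $c_1>0$. Normalization deleted weight at most $\beta\,OPT$. So this collection covers expected weight at least $\Phi(x)+(c_1\gamma-\beta)OPT$.

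In both branches, the number $N$ of selected copies satisfies $\mathbb E|N-L|\le L/k$. If $N>L$, each covered element stays covered in Phase 5 with probability at least $L/N$. So the weight covered before trimming is at most $\frac NL\,OPT$, and the expected loss is at most $\frac{N-L}L\,OPT$. Thus trimming costs at most $OPT/k$ in expectation.

The expected ratio of Algorithm A is therefore at least
$$1-\frac1{\mathrm e}+\max\Big\{\frac\beta{20},\ c_1\gamma-\beta\Big\}-\frac2k\ \ge\ 1-\frac1{\mathrm e}+\frac{c_1\gamma}{21}-\frac2k .$$
Stopping after $k$ times the expected time bound of Lemma 4 loses at most another $1/k$. Since $1/k=o(\gamma)$, the theorem follows. $\square$

## 6 The lower bound

A *projection game* consists of a biregular bipartite graph with sides $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. Its value is the maximum, over all labelings $\sigma$, of the fraction of edges with $\pi_{uv}(\sigma_u)=\sigma_v$.

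We use the following consequence of the PCP theorem and parallel repetition [2, 20]; see [9] for the regularity. For every fixed $\eta\in(0,\frac12)$, it is NP-hard to distinguish value 1 from value at most $\eta$, with alphabets of size $\eta^{-O(1)}$. The proof below builds a Feige-type instance from such a game and samples its elements as in [21].

**Theorem 2.** *For every $t_0\ge1$ there is a constant $c'$ such that the following holds for all sufficiently large fixed $k$ and every fixed $t\in[1,t_0]$. Unless $NP\subseteq BPP$, no randomized polynomial time algorithm distinguishes the following two kinds of unit weight instances with sets of size at most $k$:*

- *some $L$ sets cover all the elements;*
- *every collection of at most $tL$ sets leaves at least an $\mathrm e^{-t}-c'\gamma$ fraction of the elements uncovered.*

*In particular, for $t_0=1$, the ratio $1-\frac1{\mathrm e}+2c'\gamma$ cannot be achieved unless $NP\subseteq BPP$.*

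*Proof.* Take a game with $\eta=k^{-5}$, and let $L=|U|$. A *random element* consists of a uniform vertex $v\in V$, independent uniform edges $u_1v,\dots,u_kv$, and a uniform function $h:\Sigma_V\to\{1,\dots,k\}$. There is a set $S_{u,\sigma}$ for every $u\in U$ and $\sigma\in\Sigma_U$. It contains the element if, for some $i$, we have $u_i=u$ and $h(\pi_{u_iv}(\sigma))=i$.

A given set contains a random element with probability at most $1/L$. Every element lies in at most $k|\Sigma_U|=k^{O(1)}$ sets. A labeling of value 1 gives $L$ sets that cover every element.

Suppose that the value is at most $\eta$, and fix a collection of at most $tL$ sets. Let $A_u$ be the set of labels that it uses at $u$, and put $a_i=|A_{u_i}|$, so that $\mathbb Ea_i\le t$. Indices $i\ne i'$ *collide* if $\pi_{u_iv}(A_{u_i})$ and $\pi_{u_{i'}v}(A_{u_{i'}})$ intersect.

Label each $u$ by a random member of $A_u$. Label each $v$ by projecting an independent random member of $A_{u'}$ along a random edge $u'v$. Use arbitrary labels when these sets are empty. The expected value of this labeling is at most $\eta$, and therefore
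$$\mathbb E\Big[\frac{\mathbf 1[i,i'\text{ collide}]}{a_ia_{i'}}\Big]\le\eta ,$$
where the fraction is read as 0 if there is no collision.

If no indices collide, the element is uncovered with probability at least $(1-\frac1k)^{\sum_ia_i}$ over the choice of $h$. Moreover $(1-\frac1k)^a\le k/a$ for $a\ge1$. By Jensen's inequality, a random element is uncovered with probability at least
$$\Big(1-\frac1k\Big)^{tk}-\sum_{i<i'}\mathbb E\Big[\mathbf 1[i,i'\text{ collide}]\,\frac{k^2}{a_ia_{i'}}\Big]\ \ge\ \Big(1-\frac1k\Big)^{tk}-k^4\eta\ \ge\ \mathrm e^{-t}-O(1/k).$$

Now draw $n=\lfloor kL/8\rfloor$ independent random elements. There are $k^{O(L)}$ collections of at most $tL$ sets. By Hoeffding's inequality, the uncovered fraction of a given collection falls $c''\gamma$ below its mean with probability at most $\exp(-2n\,c''^2\gamma^2)=k^{-\Omega(c''^2L)}$. For a large enough constant $c''$, with probability at least $0.9$ this happens for no collection.

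Finally, delete every element that lies in a set of size greater than $k$. A set containing a given element contains at least $k$ others with probability at most $\binom nkL^{-k}\le(\mathrm e/8)^k$. So each element is deleted with probability at most $k^{O(1)}2^{-k}$. With probability at least $0.9$, at most $n/k$ elements are deleted. This preserves a full cover and lowers each uncovered fraction by at most $1/k$, which proves the first assertion.

For the last assertion, repeat the approximation algorithm a number of times depending only on $k$. On an instance of the first kind, the best run covers more than a $1-\frac1{\mathrm e}+c'\gamma$ fraction with high probability. $\square$

**Corollary 1.** *Fix $t>1$. There are constants $c_2,c_3>0$ such that the following holds for all sufficiently large fixed $k$. Given an unweighted $k$-set cover instance with optimum $L^*$, one can find in randomized polynomial time, with high probability, at most $(t-c_2\gamma)L^*+1$ sets that leave at most an $\mathrm e^{-t}$ fraction of the elements uncovered. The same cannot be done with $(t-c_3\gamma)L^*+1$ sets unless $NP\subseteq BPP$.*

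*Proof.* Try every budget $L$. For $L=L^*$, repeated runs of the algorithm of Theorem 1 leave a fraction of at most $\exp(-1-c_2\gamma)$ uncovered, with high probability. Each further greedy step multiplies this fraction by at most $1-1/L^*$. So $\lceil(t-1-c_2\gamma)L^*\rceil$ such steps suffice.

For the lower bound, apply Theorem 2 with $t_0=t$ and with $t'=t-c_3\gamma/2$ in place of $t$. We may assume that $L\ge2/(c_3\gamma)$, since bounded $L$ is handled by enumeration. On an instance of the first kind, the assumed algorithm returns at most $t'L$ sets. For large $c_3$ we have $\mathrm e^{-t'}-c'\gamma>\mathrm e^{-t}$, so on an instance of the second kind no such solution exists. $\square$

## 7 Concluding remarks

For maximum coverage with a fixed bound $k$ on the set size, the best gain over $1-\frac1{\mathrm e}$ in randomized polynomial time has order $\sqrt{\ln k/k}$, assuming $NP\not\subseteq BPP$. The constant in Theorem 1 is extremely small, so the theorem does not compete with local search for small $k$. The constants in Corollary 1 depend on $t$, so it does not determine the gain for complete $k$-set cover, where $t$ is about $\ln k$.

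Three further questions remain. The first is whether the enumeration for $L<k^{10}$ can be avoided, so that $k$ may grow with the input. The second is whether the algorithm and the reduction can be made deterministic. The third is whether the same gain holds for all integer-valued monotone submodular functions with marginal values at most $k$. Our analysis uses the individual elements throughout, so it does not apply to such functions.
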